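\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{Integrating Submodular + Concave}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-concave densities can be integrated and sampled in polynomial time. Mitra, Feldman and Karbasi proposed a larger, multi-modal class of densities, namely $e^{G+C}$ on a convex body $P$ with $G$ DR-submodular and $C$ concave, and they approximated its modes. We ask how well this class can be integrated and sampled. Let $Z(\lambda)=\int_P e^{\lambda G+C}$. For smooth $G$ and $C$, with $G$ monotone and non-negative, we compute in randomized polynomial time a number $\hat Z$ such that
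\[
e^{-\eps}\, Z(1-1/e)\;\le\;\hat Z\;\le\; e^{\eps}\, Z(1).
\]
We also sample, up to total variation $\eps$, from a density on $P$ that is everywhere at most $e^{G+C}/Z(1-1/e)$. Thus the only price of submodularity is a factor of $1-1/e$ in the coefficient of $G$. Nothing is lost in the concave term or in the entropy. This is a common generalization of randomized volume computation and of the $1-1/e$ approximation for submodular maximization, and the constant is optimal unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The proof uses no mixing bound. We estimate a local entropy from the return probabilities of a Gibbs sampler, and show by a transport argument that this local entropy is large enough.
\end{abstract}

\section{Introduction}

Random walks are the main tool for integration in high dimension. They approximate the volume of a convex body \citep{dfk} and the integral of a log-concave function \citep{ak,kv} to any relative accuracy in polynomial time. These results rest on rapid mixing, which typically fails once the density has several modes. In optimization, the loss of concavity is often survivable: submodular functions have many local maxima, yet they can be maximized up to a constant factor. This paper proves a result of the same kind for integration.

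Our starting point is the work of \citet{mfk} on functions $F=G+C$, where $G$ is DR-submodular and $C$ is concave. For monotone $G$ and non-negative $G$ and $C$, they find a point of a convex body $P$ whose value is at least $(1-1/e)\,G(y)+C(y)$ for every $y\in P$, up to a small error. One of their motivations is the density proportional to $e^{G+C}$, in which $G$ rewards diversity and $C$ contributes a log-concave prior. Their algorithms approximate its mode.

To use such a density as a model, one also needs its normalizing constant and samples from it, and the mode says little about either. Write $Z(\lambda)=\int_P e^{\lambda G+C}$. Integrating over a small neighborhood of an approximate mode gives a number between $Z(1-1/e)$ and $Z(1)$ only up to a factor of $e^{O(n\log n)}$ in dimension $n$, even if all other parameters are polynomially bounded. When $G$ is of order $n$, this factor exceeds the entire effect of $G$. We replace it by $1+\eps$. Our contributions are the following.

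\begin{itemize}
\item For monotone $G$, the \textsc{Return-Probability Integrator} (Algorithm~\ref{alg:int}) outputs a number within a factor $e^{\pm\eps}$ of $Z(\lambda)$ for some $\lambda\in[1-1/e,1]$. This is a lower bound on $Z(1)$ up to $e^\eps$. Running it on $\frac{e}{e-1}G$ gives an upper bound of the same kind.
\item The \textsc{Reweighted Gibbs Sampler} (Algorithm~\ref{alg:samp}) outputs a point $X$ such that, for every measurable set $A$,
\[
\Pr[X\in A]\le \frac{\int_{A\cap P}e^{G+C}}{Z(1-1/e)}+\eps .
\]
For $G=0$ this is log-concave sampling in total variation. When $G$ and $C$ are multiplied by a large factor, it becomes the maximization guarantee quoted above.
\item We show that $1-1/e$ is optimal for both tasks. For non-monotone $G$ and $P\subseteq[0,u]^n$, we obtain the coefficient $(1-u)/2$ and show that exceeding $1-u$ is hard. These results are collected in Table~\ref{tab}.
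\end{itemize}

Both algorithms need only a first-order inequality (Definition~\ref{def:guide}). They therefore apply to any objective whose approximation guarantee is certified by the gradient of an auxiliary potential in this way.

\paragraph*{Related Work.}
Log-concave methods tolerate a small \emph{additive} perturbation of the log-density, at a cost exponential in its size \citep{ak,blnr}. Our log-densities can be polynomially far from every concave function. Work on log-submodular models has concentrated on discrete domains. It includes rapid mixing under weak-interaction conditions \citep{rk}, variational bounds \citep{dk}, a $1/2$ approximation of the best mean-field bound \citep{bbk}, and an $e/(e-1)$ approximation of the logarithm of the partition function for coverage and facility location functions over matroid bases \citep{djk}. We know of no earlier guarantee of the above form for continuous models.

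The auxiliary potential that we use for monotone $G$ is not new. It originates in the non-oblivious local search of \citet{fw}, was brought to the present setting by \citet{mfk}, and appears in integral form in \citet{zhang}. The inequality it satisfies was abstracted by \citet{pa} under the name upper-linearizability.

That slowly mixing chains quickly reach \emph{locally stationary} distributions was shown by \citet{bcesz} and \citet{lmrrw}, and the latter work uses such distributions for optimization and inference. Our transport argument is modeled on the HWI inequality of \citet{ov} and uses the triangular coupling of \citet{knothe}. \citet{alz} used this coupling to analyze Gibbs samplers for log-concave targets. Finally, our estimator resembles that of \citet{chib}, which fixes coordinates one at a time and can fail when the chain does not move between modes \citep{neal}. Our main technical contribution is a two-sided guarantee for an estimator of this type that holds without mixing.

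\section{Setting and Notation}\label{sec:setting}

\begin{definition}[DR-submodular function]
A differentiable function $G\colon[0,1]^n\to\mathbb R$ is DR-submodular if $\nabla G(x)\ge\nabla G(y)$ whenever $x\le y$, with both inequalities read coordinate-wise.
\end{definition}

Such a function is concave along every non-negative direction. Our algorithms use no other consequence of the definition.

For $L\ge1$, we call a function on $[0,1]^n$ \emph{$L$-regular} if its absolute value and the Euclidean norm of its gradient are at most $L$, and its gradient is $L$-Lipschitz. We assume that $G$ is non-negative and DR-submodular, that $C$ is concave (of any sign), and that both are $L$-regular and given by value oracles. The convex body $P\subseteq[0,1]^n$ is \emph{solvable}, meaning that linear functions can be maximized over it efficiently. As is usual in volume computation, we are given a ball contained in $P$, with center $c$ and radius $r$. For an accuracy parameter $\eps\in(0,1/2)$, \emph{polynomial} means polynomial in $n$, $L$, $1/r$ and $1/\eps$.

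For a function $\varphi$ and a measurable set $A$, let $Z_\varphi(A)=\int_{A\cap P}e^{\varphi}$ and $Z_\varphi=Z_\varphi(P)$. We write $H$ for Shannon entropy, $h$ for differential entropy, $\KL$ for relative entropy (all with natural logarithms), and $\|\mu-\mu'\|$ for total variation distance. The first $k-1$ coordinates of $x$ are denoted $x_{<k}$, and $x_{-k}$ denotes all coordinates but the $k$-th.

\begin{definition}[Guide]\label{def:guide}
Let $f,F,V$ be functions on $[0,1]^n$. We say that $V$ is a guide for $(f,F)$ if
\[
\inner{\nabla V(x),y-x}\ge f(y)-F(x)\qquad\forall\,x\in[0,1]^n,\ y\in P .
\]
\end{definition}

For example, a concave function $C$ is a guide for $(C,C)$. Guides can be added: if $V_i$ is a guide for $(f_i,F_i)$, then $V_1+V_2$ is a guide for $(f_1+f_2,F_1+F_2)$.

\section{Main Algorithms and Results}\label{sec:main}

In Sections~\ref{sec:gibbs}--\ref{sec:samp} we fix arbitrary $L$-regular functions $f,F,V$ such that $V$ is a guide for $(f,F)$. The algorithms evaluate $F$ and $V$, but never $f$. Section~\ref{sec:apply} then specializes to $F=G+C$ and $f=\alpha G+C$, with $\alpha$ as in Table~\ref{tab}.

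\begin{table}[t]
\centering
\caption{The coefficient $\alpha$ obtained for integration and sampling. In both rows $C$ is an arbitrary regular concave function and has coefficient $1$. The function $\bar G$ is defined in Section~\ref{sec:apply}.}\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
$G$ & $P$ & Guide & $\alpha$ & Hard above\\
\midrule
monotone, non-negative & general & $\bar G+C$ & $1-1/e$ & $1-1/e$\\
non-negative & inside $[0,u]^n$ & $G/2+C$ & $(1-u)/2$ & $1-u$\\
\bottomrule
\end{tabular}
\end{table}

The plan is as follows. For any distribution on $P$, the mean of $F$ plus the entropy is at most $\ln Z_F$. We show that this sum is at least $\ln Z_f$, up to a small error, for every distribution that is locally stationary under the Gibbs sampler of $e^V$. This does not yet give an estimator, since estimating an entropy from samples alone can take exponentially many of them. We therefore prove the lower bound in a stronger form, in which the entropy is conditioned on slowly varying information. We then find a computable quantity that lies between the conditioned entropy and the true one.

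\subsection{The Gibbs Sampler and Its Warm Start}\label{sec:gibbs}

We first replace the constraint by a penalty. Let
\[
\gamma=\frac{\eps}{4nL},\qquad P'=(1-\gamma)P+\gamma c,\qquad
\Lambda=\frac{2L+n\ln(n/r)+\ln(1/\eps)}{(\gamma r)^2},
\]
and define
\[
\tilde V=V-\Lambda\dist(\cdot,P')^2,\qquad \tilde F=F-\Lambda\dist(\cdot,P')^2,\qquad I=\int_{P'}e^f .
\]
The functions $\tilde V$, $\tilde F$ and $\nabla\tilde V$ are $B$-Lipschitz for $B=L+2\Lambda\sqrt n$. Next, let $N=\lceil 12nB^2/\eps\rceil$ and $\delta=1/N$. Our chains run on the grid $\Omega=\{\delta,2\delta,\dots,1\}^n$, and each $x\in\Omega$ represents the cell $Q_x=\prod_k(x_k-\delta,x_k]$.

\begin{lemma}\label{lem:pre}
The following hold.
\begin{enumerate}
\item[(a)] $\langle\nabla\tilde V(x),y-x\rangle\ge f(y)-\tilde F(x)$ for all $x\in[0,1]^n$ and $y\in P'$.
\item[(b)] $I\ge e^{-\eps}Z_f$.
\item[(c)] $\sum_{x\in\Omega}e^{\tilde F(x)}\vol(A\cap Q_x)\le e^\eps\,[Z_F(A)+\eps\min\{Z_f,Z_F\}]$ for every measurable $A$.
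\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because the penalty term is concave and vanishes on $P'$. The contraction of $P$ onto $P'$ moves each point by at most $\gamma\sqrt n$. Hence $I\ge(1-\gamma)^ne^{-\gamma L\sqrt n}Z_f\ge e^{-\eps}Z_f$, which is (b).

Within a cell, $\tilde F$ varies by at most $B\delta\sqrt n\le\eps$, so the sum in (c) is at most $e^\eps\int_{A\cap[0,1]^n}e^{\tilde F}$. On $P$ we use $\tilde F\le F$. By convexity, $P$ contains the $\gamma r$-neighborhood of $P'$. The integral of $e^{\tilde F}$ over $[0,1]^n\setminus P$ is therefore at most $e^{L-\Lambda(\gamma r)^2}=\eps e^{-L}(r/n)^n$. Since $\vol P\ge(r/n)^n$, this is at most $\eps\min\{Z_f,Z_F\}$.
\end{proof}

Let $\pi$ be the distribution on $\Omega$ proportional to $e^{\tilde V}$. The Markov kernel $K_k$ resamples the $k$-th coordinate from $\pi(\cdot\mid x_{-k})$, which takes $N$ evaluations of $\tilde V$. It is reversible with respect to $\pi$ and satisfies $K_k^2=K_k$. For a random point $X$, we denote by $X^{[k]}$ the result of applying $K_k$ to $X$ with fresh randomness. Finally, let
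\[
M_k=\frac1{n-k+1}\sum_{j=k}^nK_j .
\]
Thus $M_1$ is the usual Gibbs sampler, and $M_k$ is the Gibbs sampler with $x_{<k}$ frozen.

We call a distribution $\mu$ on $\Omega$ \emph{$\eta$-stationary} if $\|\mu-\mu K_k\|\le\eta$ for all $k$. This is a total variation form of the local stationarity of \citet{lmrrw}. Such a distribution may be very far from $\pi$. For $\eta\in(0,1)$, put $\theta(\eta)=\eta^4/(4n^4N^2)$.

\begin{lemma}\label{lem:stat}
If $\|\mu-\mu M_1\|\le\theta(\eta)$, then $\mu$ is $\eta$-stationary.
\end{lemma}
\begin{proof}
Write $\theta=\theta(\eta)$ and $D(\mu)=\KL(\mu\,\|\,\pi)$. The chain rule and Pinsker's inequality give $D(\mu)-D(\mu K_k)=\KL(\mu\,\|\,\mu K_k)\ge2\|\mu-\mu K_k\|^2$. Since $D$ is convex,
\[
\frac2n\max_k\|\mu-\mu K_k\|^2\le D(\mu)-D(\mu M_1).
\]
Up to an additive constant, $D(\mu)=-H(\mu)-\E_\mu\tilde V$. Replacing $\mu$ by $\mu M_1$ changes the mean of $\tilde V$ by at most $\theta B\sqrt n$. By Fano's inequality, it changes the entropy by at most $\theta n\ln N+2\sqrt\theta$. The right side is thus at most $4nN\sqrt\theta=2\eta^2/n$.
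\end{proof}

\begin{lemma}\label{lem:rev}
Let $X^{(0)},X^{(1)},\dots$ be a run of $M_k$ started from an $\eta$-stationary $\mu$. In total variation, the law of $X^{(t)}$ is within $t\eta$ of $\mu$, and the laws of $(X^{(0)},X^{(t)})$ and $(X^{(t)},X^{(0)})$ are within $2t\eta$ of each other.
\end{lemma}
\begin{proof}
The first claim follows from $\|\mu-\mu M_k\|\le\eta$ and the triangle inequality. For the second, note that $(\mu K_j)(x)K_j(x,x')$ is symmetric in $x$ and $x'$, and is within $\eta$ of $\mu(x)K_j(x,x')$. Averaging over $j\ge k$ proves the case $t=1$.

For general $t$ and $0\le i\le t$, let $\Gamma_i$ be the law of a path $(x^0,\dots,x^t)$ obtained by drawing $x^i$ from $\mu$ and running the chain independently to the left and to the right of it. The laws $\Gamma_i$ and $\Gamma_{i+1}$ agree conditionally on $(x^i,x^{i+1})$. By the case $t=1$, they are within $2\eta$ of each other. Hence $\|\Gamma_0-\Gamma_t\|\le2t\eta$, and it remains to look at the endpoints.
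\end{proof}

We now fix the remaining parameters. Each of them and its inverse is polynomially bounded:
\[
\eta_0=\frac{\eps}{32nN},\qquad T=\left\lceil\frac{4}{\eps\,\theta(\eta_0)^2}\right\rceil,\qquad \eta_1=\Big(\frac{\eps}{3nT}\Big)^2\le\frac1T\le\eta_0 .
\]

\begin{algorithm}[H]
\caption{\textsc{Warm Start}}\label{alg:warm}
\begin{algorithmic}
\STATE Draw $x$ uniformly from $\Omega$, and $t$ uniformly from $\{0,\dots,\lceil1/\theta(\eta_1)\rceil-1\}$.
\RETURN the point reached from $x$ after $t$ steps of $M_1$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:warm}
The output distribution of Algorithm~\ref{alg:warm} has full support and is $\eta_1$-stationary.
\end{corollary}
\begin{proof}
Call this distribution $\mu$. The choice $t=0$ gives full support. The difference $\mu-\mu M_1$ telescopes, so $\|\mu-\mu M_1\|\le\theta(\eta_1)$ and Lemma~\ref{lem:stat} applies.
\end{proof}

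\noindent\textbf{Remark:} We analyze the algorithms with exact values of $\tilde V$ and $\tilde F$, but inverse polynomial accuracy suffices. An additive error $\xi$ changes each sampling probability by a factor $e^{O(\xi)}$, so it changes the law of an entire run by $O(\xi)$ times the number of steps. It also shifts the logarithm of our estimate by $O(\xi)$. In particular, $\dist(\cdot,P')^2$ can be computed accurately enough by the method of \citet{frank}, which is our only use of solvability.

\subsection{A Transport Inequality for Locally Stationary Distributions}\label{sec:transport}

The next definition describes the information on which we can afford to condition. One may think of $\Theta_k(x)$ as naming the region in which $M_k$ is trapped when started at $x$.

\begin{definition}[Slow labels]
Let $X$ be a random point of $\Omega$. Functions $\Theta_1,\dots,\Theta_n$ on $\Omega$ are slow labels for $X$ if, for every $k$, the value $\Theta_k(x)$ determines $x_{<k}$ and $\Theta_1(x),\dots,\Theta_{k-1}(x)$, and
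\[
\Pr[\Theta_k(X^{[k]})\ne\Theta_k(X)]\le\eta_0 .
\]
\end{definition}

\begin{lemma}\label{lem:key}
If the law of $X$ is $\eta_0$-stationary and $\Theta_1,\dots,\Theta_n$ are slow labels for $X$, then
\[
\E\tilde F(X)+\sum_{k=1}^nH(X_k\mid\Theta_k(X))-n\ln N\ge\ln I-\eps .
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the distribution with density $e^f/I$ on $P'$, so that $\ln I=\E_\nu f+h(\nu)$. We couple $X$ with a point $Y\sim\nu$, bound $h(\nu)$ by how much the coupling stretches each coordinate, and then relate this stretch to $\nabla\tilde V$.

\emph{The coupling.} Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $X$, and let $\mathcal H_k=(\Theta_k(X),U_{<k})$. Suppose that $Y_{<k}$ has been defined as a function of $\mathcal H_k$. For $a\in[N]$, let
\[
p_a=\Pr[X_k=a\delta\mid\mathcal H_k]=\Pr[X_k=a\delta\mid\Theta_k(X)] .
\]
Let $q$ be the conditional density under $\nu$ of the $k$-th coordinate, given that the earlier coordinates equal $Y_{<k}$. Let $\Psi$ be the quantile function of $q$, with $\Psi(0)=0$. Set $\tau_0=0$, $\tau_N=1$, and $\tau_a=\Psi(p_1+\dots+p_a)$ for $0<a<N$. The non-decreasing sequence $\tau$ is a function of $\mathcal H_k$, and $q$ gives mass $p_a$ to $[\tau_{a-1},\tau_a]$. With $\ell=NX_k$, define
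\[
Y_k=\Psi(p_1+\dots+p_{\ell-1}+U_kp_\ell)\in[\tau_{\ell-1},\tau_\ell],\qquad R_k=N(\tau_\ell-\tau_{\ell-1}).
\]
Given $\mathcal H_k$, the argument of $\Psi$ is uniform on $[0,1]$, so $Y_k$ has density $q$. Moreover, $Y_1,\dots,Y_k$ are determined by $\Theta_k(X)$, $X_k$ and $U_1,\dots,U_k$, and hence by $\mathcal H_{k+1}$ if $k<n$. The construction can therefore continue, and it yields $Y\sim\nu$.

\emph{Entropy and stretch.} Jensen's inequality on each interval, followed by $\ln z\le z-1$, gives
\[
h(q)\le\sum_{a:\,p_a>0}p_a\ln\frac{\tau_a-\tau_{a-1}}{p_a}\le H(p)-\ln N+\E[R_k-1\mid\mathcal H_k].
\]
All marginals of $\nu$ have bounded densities on a cube, so their entropies are finite. The chain rule now yields
\begin{equation}\label{eq:ent}
h(\nu)\le\sum_kH(X_k\mid\Theta_k(X))-n\ln N+\sum_k\E[R_k-1].
\end{equation}

\emph{Summation by parts.} Fix $k$. For any sequence $0=\tau_0\le\dots\le\tau_N=1$, let $\Delta_a=\tau_a-a\delta$. Then $|\Delta_a|\le1$ and $\Delta_0=\Delta_N=0$. For $x\in\Omega$ with $x_k=a\delta$, define
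\[
S(x,\tau)=N(\Delta_a-\Delta_{a-1})+\Delta_a\,\partial_k\tilde V(x),
\]
and note that $|S|\le N+B\le2N$. Fix $\tau$ and $x_{-k}$, let $x^a$ be the grid point whose $k$-th coordinate is $a\delta$, and let $w_a=\pi(a\delta\mid x_{-k})$. Then
\[
\sum_{a=1}^Nw_aS(x^a,\tau)=\sum_{a=1}^{N-1}w_a\Delta_a\left[N\Big(1-\frac{w_{a+1}}{w_a}\Big)+\partial_k\tilde V(x^a)\right].
\]
Here $w_{a+1}/w_a=e^z$, where $|z|\le B\delta\le1$ and $|z-\delta\,\partial_k\tilde V(x^a)|\le B\delta^2/2$. Since $|e^z-1-z|\le z^2$, each bracket has absolute value at most $2B^2\delta$.

Return now to the random sequence $\tau$ of the coupling. Conditioning on $X$ and $U_{<k}$ fixes $\tau$, so the last calculation shows that $\E S(X^{[k]},\tau)\le2B^2\delta$. Let $\tau'$ be obtained from $(\Theta_k(X^{[k]}),U_{<k})$ by the rule that produces $\tau$ from $\mathcal H_k$. On arguments of probability zero, the rule may return any sequence of the above form. As the labels are slow, $\Pr[\tau'\ne\tau]\le\eta_0$. By stationarity, the laws of $(X^{[k]},\tau')$ and $(X,\tau)$ are within $\eta_0$. Therefore,
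\begin{equation}\label{eq:stein}
\E\big[R_k-1+(\tau_\ell-X_k)\,\partial_k\tilde V(X)\big]=\E S(X,\tau)\le\sigma,\qquad\text{where }\sigma=2B^2\delta+8N\eta_0 .
\end{equation}

\emph{Conclusion.} Inequality~\eqref{eq:stein} implies $\E R_k\le1+B+\sigma$. Since $|\tau_\ell-Y_k|\le\delta R_k$, replacing $\tau_\ell$ by $Y_k$ in \eqref{eq:stein} costs at most $B\delta(1+B+\sigma)\le2B^2\delta+\sigma$. Our parameters satisfy $n(2B^2\delta+2\sigma)=6nB^2\delta+16nN\eta_0\le\eps$. Summing over $k$ and applying Lemma~\ref{lem:pre}(a), we obtain
\[
\sum_k\E[R_k-1]\le\eps-\E\langle\nabla\tilde V(X),Y-X\rangle\le\eps+\E\tilde F(X)-\E_\nu f .
\]
Substituting this into \eqref{eq:ent} proves the lemma.
\end{proof}

For a distribution $\mu$ on $\Omega$, define $\Phi(\mu)=\E_\mu\tilde F+H(\mu)-n\ln N$.

\begin{corollary}\label{cor:free}
Every $\mu$ satisfies $\Phi(\mu)\le\ln Z_F+2\eps$. Every $\eta_0$-stationary $\mu$ satisfies $\Phi(\mu)\ge\ln I-\eps$.
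\end{corollary}
\begin{proof}
Jensen's inequality gives $\Phi(\mu)\le\ln\big(\delta^n\sum_xe^{\tilde F(x)}\big)$, so the first claim follows from Lemma~\ref{lem:pre}(c). The second is Lemma~\ref{lem:key} with the labels $\Theta_k(x)=x_{<k}$.
\end{proof}

\subsection{Return-Probability Integrator}\label{sec:int}

In this section and the next, $\mu$ denotes the output distribution of Algorithm~\ref{alg:warm}, and $X\sim\mu$. For $k\in[n]$ and $a\in[N]$, define
\[
g_{k,a}(x)=\frac1T\sum_{t=0}^{T-1}M_k^{2t}\big(x,\{x':x'_k=a\delta\}\big),\qquad \rho_k(x)=g_{k,Nx_k}(x).
\]
In words, $\rho_k(x)$ is the probability that the $k$-th coordinate is back at its initial value after a random even number of steps of $M_k$. The term $t=0$ ensures that $\rho_k\ge1/T$, so simulation estimates $\rho_k$ to small relative error. We call
\[
H_{\mathrm{loc}}=-\sum_{k=1}^n\E\ln\rho_k(X)
\]
the \emph{local entropy} of $\mu$. Algorithm~\ref{alg:int} estimates $\Phi(\mu)$ with $H_{\mathrm{loc}}$ in place of $H(\mu)$.

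\begin{algorithm}[H]
\caption{\textsc{Return-Probability Integrator} $(\eps)$}\label{alg:int}
\begin{algorithmic}
\STATE Let $m\gets\lceil(nT/\eps)^3\rceil$.
\FOR{$i=1$ \textbf{to} $m$}
\STATE Draw $x$ using Algorithm~\ref{alg:warm}.
\FOR{$k=1$ \textbf{to} $n$}
\STATE Make $m$ runs of $M_k$ from $x$, each of length $2t$ for a fresh uniform $t\in\{0,\dots,T-1\}$.
\STATE Let $\hat\rho_k$ be the larger of $1/T$ and the fraction of runs ending with $k$-th coordinate $x_k$.
\ENDFOR
\STATE $\phi_i\gets\tilde F(x)-\sum_k\ln\hat\rho_k-n\ln N$
\ENDFOR
\RETURN $\hat Z=\exp\big(\frac1m\sum_i\phi_i\big)$
\end{algorithmic}
\end{algorithm}

We first show that the local entropy does not overestimate the entropy. This is where the even lengths are needed.

\begin{lemma}\label{lem:upper}
$H_{\mathrm{loc}}\le H(\mu)+\eps$.
\end{lemma}
\begin{proof}
Fix $k$, let $\kappa=\sqrt{\eta_1}$, and let $X=X^{(0)},X^{(1)},\dots$ be a run of $M_k$. Define
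\[
b_t(z,x)=M_k^t\big(z,\{x':x'_k=x_k\}\big),\qquad \varphi_t(z,x)=\frac{\mu(x_k\mid x_{<k})}{b_t(z,x)+\kappa}\in[0,1/\kappa].
\]
The run never changes the first $k-1$ coordinates. Conditioning on $X^{(0)}$ and summing over the values of $X^{(t)}_k$ therefore gives
\[
\E\varphi_t(X^{(0)},X^{(t)})\le\E\sum_{a=1}^N\mu\big(a\delta\mid X^{(0)}_{<k}\big)=1 .
\]
By Lemma~\ref{lem:rev}, $\E\varphi_t(X^{(t)},X^{(0)})\le1+2T\eta_1/\kappa=1+2T\kappa$ for all $t<T$. Splitting a run of length $2t$ at its midpoint shows that $\rho_k(X)=\frac1T\sum_{t<T}\E[b_t(X^{(t)},X)\mid X]$. Since $z\mapsto1/(z+\kappa)$ is convex, it follows that
\[
\E\,\frac{\mu(X_k\mid X_{<k})}{\rho_k(X)+\kappa}\le1+2T\kappa .
\]
Finally, $\rho_k+\kappa\le(1+T\kappa)\rho_k$, and so Jensen's inequality gives
\[
-\E\ln\rho_k(X)-H(X_k\mid X_{<k})=\E\ln\frac{\mu(X_k\mid X_{<k})}{\rho_k(X)}\le3T\kappa=\frac\eps n .
\]
Summing over $k$ completes the proof.
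\end{proof}

The local entropy may be far smaller than $H(\mu)$, since it ignores the choice among regions that the chain cannot connect. To show that it is still large enough, we turn the functions $g_{k,a}$ themselves into slow labels. The first step is to show that they vary slowly.

\begin{lemma}\label{lem:slow}
For all $j\le k$ and $a\in[N]$, we have $\E|g_{j,a}(X^{[k]})-g_{j,a}(X)|\le2n/\sqrt T$.
\end{lemma}
\begin{proof}
Write $g=g_{j,a}$. This function takes values in $[0,1]$, and telescoping gives $|g-M_j^2g|\le1/T$ everywhere. Let $X'$ be obtained from $X$ by two steps of $M_j$. Its law is within $2\eta_1$ of $\mu$, and hence
\[
\E\big(g(X')-g(X)\big)^2=2\,\E\big[g(X)\,(g-M_j^2g)(X)\big]+\E g(X')^2-\E g(X)^2\le\frac2T+2\eta_1\le\frac4T .
\]
With probability at least $n^{-2}$, independently of $X$, both steps select coordinate $k$. Conditioned on this, $(X,X')$ is distributed as $(X,X^{[k]})$. Thus $\E(g(X^{[k]})-g(X))^2\le4n^2/T$, and the Cauchy--Schwarz inequality finishes the proof.
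\end{proof}

\begin{lemma}\label{lem:lower}
$\E\tilde F(X)+H_{\mathrm{loc}}-n\ln N\ge\ln I-2\eps$.
\end{lemma}
\begin{proof}
Let $\omega=\eps/(nN)$. For a shift $\xi\in[0,\omega)$, let $\bar g_{j,a}(x)$ be $g_{j,a}(x)$ rounded up to the set $\xi+\omega\mathbb Z$, and define
\[
\Theta_k(x)=\big(x_{<k},\ (\bar g_{j,a}(x))_{j\le k,\,a\in[N]}\big).
\]
If $\xi$ is uniformly random, two numbers at distance $d$ are rounded differently with probability at most $d/\omega$. Lemma~\ref{lem:slow} and a union bound then give
\[
\E_\xi\sum_k\Pr[\Theta_k(X^{[k]})\ne\Theta_k(X)]\le\frac{n^2N}{\omega}\cdot\frac{2n}{\sqrt T}=\frac{2n^4N^2}{\eps\sqrt T}\le\eta_0 ,
\]
where the last step uses $\sqrt T\ge8n^4N^2/\eta_0^4$ and $\eta_0\le\eps$. We may therefore fix a shift for which $\Theta_1,\dots,\Theta_n$ are slow labels for $X$.

Given $\Theta_k(X)$, the vector $(\bar g_{k,a}(X))_{a\in[N]}$ is fixed and non-negative, and its entries sum to at most $1+N\omega$. Since entropy is at most cross-entropy,
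\[
H(X_k\mid\Theta_k(X))\le-\E\ln\bar g_{k,NX_k}(X)+\ln(1+N\omega)\le-\E\ln\rho_k(X)+\frac\eps n .
\]
It remains to sum over $k$ and apply Lemma~\ref{lem:key}.
\end{proof}

The two bounds on the local entropy give the guarantee of Algorithm~\ref{alg:int}.

\begin{theorem}\label{thm:int}
Let $f,F,V$ be $L$-regular, and let $V$ be a guide for $(f,F)$. Algorithm~\ref{alg:int} runs in polynomial time, and with probability at least $1-\eps$ its output satisfies
\[
e^{-5\eps}Z_f\le\hat Z\le e^{5\eps}Z_F .
\]
\end{theorem}
\begin{proof}
The running time is polynomial because $N$, $T$, $m$ and $1/\theta(\eta_1)$ are. Let $\phi=\E\tilde F(X)+H_{\mathrm{loc}}-n\ln N$. Lemmas~\ref{lem:lower} and~\ref{lem:pre}(b) give $\phi\ge\ln Z_f-3\eps$. Lemma~\ref{lem:upper} and Corollary~\ref{cor:free} give $\phi\le\ln Z_F+3\eps$.

By Hoeffding's inequality, all $mn$ estimates $\hat\rho_k$ are within $\eps/(nT)$ of their targets, except with probability $2mn\,e^{-2nT/\eps}$. As estimates and targets are at least $1/T$, their logarithms then differ by at most $\eps/n$. The variable $\tilde F(X)-\sum_k\ln\rho_k(X)$ lies in an interval of length $B\sqrt n+n\ln T\le2nT$. Its empirical mean is thus within $\eps$ of its expectation, except with probability $2e^{-nT/(2\eps)}$. The two failure probabilities sum to less than $\eps$, and otherwise $|\ln\hat Z-\phi|\le2\eps$.
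\end{proof}

\subsection{Reweighted Gibbs Sampler}\label{sec:samp}

The chain $M_1$ weighs nearby points according to $V$, while our target weighs them according to $F$. Algorithm~\ref{alg:samp} corrects for this along a single trajectory.

\begin{algorithm}[H]
\caption{\textsc{Reweighted Gibbs Sampler} $(\eps)$}\label{alg:samp}
\begin{algorithmic}
\STATE Draw $X^{(0)}$ using Algorithm~\ref{alg:warm}, and run $M_1$ to obtain $X^{(1)},\dots,X^{(T)}$.
\STATE Choose $J\in\{0,\dots,T-1\}$ with probability proportional to $\exp(F(X^{(J)})-V(X^{(J)}))$.
\RETURN a uniformly random point of the cell $Q_{X^{(J)}}$.
\end{algorithmic}
\end{algorithm}

For the analysis, define
\[
s(x)=\tilde F(x)-\ln\mu(x)-n\ln N,\qquad \chi(x)=\mu(x)\,e^{-\tilde V(x)} .
\]
The weight used by the algorithm factors as $e^{F-V}=N^ne^{s}\chi$. We show that along most trajectories $s$ is large on average and $\chi$ is nearly constant.

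\begin{lemma}\label{lem:avg}
With probability at least $1-\eps$, we have $\frac1T\sum_{t<T}s(X^{(t)})\ge\ln I-\eps$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that the inequality fails, and suppose that $\Pr[\mathcal E]>\eps$. Let $\mu'$ be the law of $X^{(t)}$ conditioned on $\mathcal E$, where $t$ is independent and uniform in $\{0,\dots,T-1\}$. Then $\E_{\mu'}s<\ln I-\eps$.

We claim that $\mu'$ is still locally stationary. For $A\subseteq\Omega$, the sum
\[
W=\sum_{t<T}\big[\mathbf 1_A(X^{(t+1)})-M_1(X^{(t)},A)\big]
\]
consists of martingale differences bounded by $1$. Hence $\E W^2\le T$, and so $|\E[W\mid\mathcal E]|\le\sqrt{T/\eps}$. Shifting the index in the first term shows that $\E[W\mid\mathcal E]/T$ is within $1/T$ of $\mu'(A)-(\mu'M_1)(A)$. Therefore,
\[
\|\mu'-\mu'M_1\|\le\frac1T+\frac1{\sqrt{\eps T}}\le\frac{2}{\sqrt{\eps T}}\le\theta(\eta_0),
\]
and $\mu'$ is $\eta_0$-stationary by Lemma~\ref{lem:stat}. Corollary~\ref{cor:free} now gives $\E_{\mu'}s=\Phi(\mu')+\KL(\mu'\,\|\,\mu)\ge\ln I-\eps$, a contradiction.
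\end{proof}

\begin{lemma}\label{lem:flat}
With probability at least $1-\eps$, we have $\chi(X^{(t)})\le e^\eps\chi(X^{(t')})$ for all $t,t'<T$.
\end{lemma}
\begin{proof}
As $M_1$ is reversible with respect to $\pi$, every possible transition satisfies
\[
\frac{\mu(x')M_1(x',x)}{\mu(x)M_1(x,x')}=\frac{\chi(x')}{\chi(x)} .
\]
Lemma~\ref{lem:rev} with $t=1$ thus gives $\E|1-\chi(X^{(1)})/\chi(X^{(0)})|\le4\eta_1$. If $|\ln z|>\eps/T$, then $|1-z|\ge\eps/(2T)$. Hence the first step changes $\ln\chi$ by more than $\eps/T$ with probability at most $8T\eta_1/\eps$. For each later step, the first part of Lemma~\ref{lem:rev} adds at most $T\eta_1$ to this bound. The probability that any of the $T$ steps makes such a change is at most $9T^2\eta_1/\eps\le\eps$.
\end{proof}

These two lemmas bound the probability with which any one point of the trajectory is chosen.

\begin{theorem}\label{thm:samp}
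Let $f,F,V$ be $L$-regular, and let $V$ be a guide for $(f,F)$. Algorithm~\ref{alg:samp} runs in polynomial time, and its output $X^*$ satisfies
\[
\Pr[X^*\in A]\le\frac{Z_F(A)}{Z_f}+O(\eps)
\]
for every measurable set $A$, where the hidden constant is absolute.
\end{theorem}
\begin{proof}
On a trajectory satisfying Lemmas~\ref{lem:avg} and~\ref{lem:flat}, the AM--GM inequality gives
\[
\Pr[J=t\mid\text{trajectory}]\le\frac{e^\eps\,e^{s(X^{(t)})}}{\sum_{t'<T}e^{s(X^{(t')})}}\le\frac{e^{2\eps}\,e^{s(X^{(t)})}}{TI}.
\]
Define
\[
\psi(x)=\min\Big\{1,\frac{e^{2\eps}e^{s(x)}}{TI}\Big\}\cdot N^n\vol(A\cap Q_x)\in[0,1].
\]
The law of each $X^{(t)}$ is within $T\eta_1$ of $\mu$, and $T^2\eta_1\le\eps$. Therefore,
\begin{align*}
\Pr[X^*\in A]&\le2\eps+\sum_{t<T}\E\psi(X^{(t)})\le3\eps+T\,\E_\mu\psi\\
&\le3\eps+\frac{e^{2\eps}}I\sum_{x\in\Omega}e^{\tilde F(x)}\vol(A\cap Q_x)\le3\eps+e^{4\eps}\Big(\frac{Z_F(A)}{Z_f}+\eps\Big),
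\end{align*}
where the last step uses parts (b) and (c) of Lemma~\ref{lem:pre}. This proves the theorem when $Z_F(A)\le Z_f$, and otherwise the claim is trivial.
\end{proof}

\subsection{Guides for Submodular + Concave Functions}\label{sec:apply}

It remains to supply the guides. The two inequalities below are known, and we include their short proofs. The first concerns the non-oblivious function of \citet{fw} and \citet{mfk}, in the form given by \citet{zhang}:
\[
\bar G(x)=\int_0^1e^{z-1}\,\frac{G(zx)-G(0)}z\,dz .
\]

\begin{lemma}\label{lem:mono}
If $G$ is monotone, then $\bar G$ is a guide for $((1-1/e)G,\,G)$.
\end{lemma}
\begin{proof}
We have $\nabla\bar G(x)=\int_0^1e^{z-1}(\nabla G)(zx)\,dz$. By monotonicity and concavity along non-negative directions,
\[
\inner{(\nabla G)(zx),y}\ge\inner{(\nabla G)(zx),(y\vee zx)-zx}\ge G(y\vee zx)-G(zx)\ge G(y)-G(zx).
\]
Also, $\inner{(\nabla G)(zx),x}=\frac d{dz}G(zx)$. Hence
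\[
\inner{\nabla\bar G(x),y-x}\ge(1-1/e)\,G(y)-\int_0^1\frac d{dz}\big[e^{z-1}G(zx)\big]\,dz\ge(1-1/e)\,G(y)-G(x),
\]
where the last step uses $G(0)\ge0$.
\end{proof}

The second guide is the potential behind the Gradient Combining algorithm of \citet{mfk}. Its analysis combines inequalities of \citet{hsk} and \citet{fns}.

\begin{lemma}\label{lem:nonmono}
For $u\in(0,1]$ and all $x,y\in[0,u]^n$, we have $\frac12\inner{\nabla G(x),y-x}\ge\frac{1-u}2\,G(y)-G(x)$.
\end{lemma}
\begin{proof}
Split $y-x$ into its positive and negative parts. Concavity along each of them gives $\inner{\nabla G(x),y-x}\ge G(x\vee y)+G(x\wedge y)-2G(x)$. The point $y'=y+((x\vee y)-y)/u$ lies in $[0,1]^n$ and dominates $y$, and $x\vee y=(1-u)y+uy'$. Thus $G(x\vee y)\ge(1-u)G(y)+uG(y')$, and the lemma follows since $G$ is non-negative.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
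Let $G$, $C$ and $P$ be as in Section~\ref{sec:setting}. Let $\alpha=1-1/e$ if $G$ is monotone, and let $\alpha=(1-u)/2$ if instead we are given $u\in(0,1]$ with $P\subseteq[0,u]^n$. In time polynomial in $n$, $L$, $1/r$ and $1/\eps$, one can compute
\begin{enumerate}
\item[(a)] a number $\hat Z$ that, with probability at least $1-\eps$, satisfies
\[
e^{-\eps}\int_Pe^{\alpha G+C}\le\hat Z\le e^\eps\int_Pe^{G+C};
\]
\item[(b)] a random point $X^*$ that, for every measurable set $A$, satisfies
\[
\Pr[X^*\in A]\le\frac{\int_{A\cap P}e^{G+C}}{\int_Pe^{\alpha G+C}}+\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F=G+C$ and $f=\alpha G+C$. In the monotone case, $V=\bar G+C$ is a guide for $(f,F)$ by Lemma~\ref{lem:mono} and the concavity of $C$. All three functions are $2L\sqrt n$-regular. The integrand defining $\bar G(x)$ equals $e^{z-1}\int_0^1\inner{(\nabla G)(vzx),x}dv$, which is $O(nL)$-Lipschitz in $z$. A Riemann sum therefore evaluates $V$ to any inverse polynomial accuracy, as required by the remark in Section~\ref{sec:gibbs}.

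In the second case, take $V=G/2+C$ and rescale $[0,u]^n$ to the unit cube. This preserves regularity, does not shrink the inner ball, and multiplies all integrals by the known factor $u^{-n}$. After rescaling, $V$ is a guide for $(f,F)$ by Lemma~\ref{lem:nonmono}.

In both cases, apply Theorems~\ref{thm:int} and~\ref{thm:samp} with $\eps$ divided by a suitable constant.
\end{proof}

Since $Z(\alpha)\le Z(1)$, part (b) says equivalently that the law of $X^*$ is within $\eps$ of a distribution on $P$ whose density is at most $e^{G+C}/Z(\alpha)$ everywhere.

\section{Optimality}\label{sec:hard}

In this section we show that a larger coefficient is out of reach, even when $C=0$ and an exponential error is allowed. Fix a constant $b$. We say that a randomized algorithm \emph{weakly achieves} $\alpha$ if it runs in polynomial time and has one of the following two guarantees on all instances:
\begin{itemize}
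\item it outputs $\hat Z$ with $e^{-n^b}Z(\alpha)\le\hat Z\le e^{n^b}Z(1)$, with probability at least $3/4$;
\item it outputs $X^*$ with $\Pr[X^*\in A]\le e^{n^b}Z_{G+C}(A)/Z(\alpha)+1/4$ for every measurable $A$.
\end{itemize}

\begin{lemma}\label{lem:red}
Let $0<\alpha_0<\alpha\le1$ be constants. Consider a family of pairs $(G_0,P)$ as in Section~\ref{sec:setting}, with $L$ and $1/r$ polynomial in $n$. An algorithm that weakly achieves $\alpha$ on the multiples of these functions, with $C=0$, distinguishes $\max_PG_0=1$ from $\max_PG_0\le\alpha_0$ with bounded error.
\end{lemma}
\begin{proof}
Let $G=\lambda G_0$ and $\alpha_1=(\alpha+\alpha_0)/2$, and let $A$ be the complement of $\{x\in P:G_0(x)>\alpha_0\}$. Then $Z_G(A)\le e^{\lambda\alpha_0}$. In the second case $A$ contains every point, so $Z(1)\le e^{\lambda\alpha_0}$.

In the first case, let $o\in P$ satisfy $G_0(o)=1$. For some inverse polynomial $\xi$, we have $\alpha G_0\ge\alpha_1$ throughout $(1-\xi)o+\xi P\subseteq P$. Hence $Z(\alpha)\ge(\xi r/n)^ne^{\lambda\alpha_1}$. A polynomially large $\lambda$ makes this exceed $20\,e^{2n^b+\lambda\alpha_0}$. Comparing $\hat Z$ with $e^{n^b+\lambda\alpha_0}$ now separates the two cases. A sampler also separates them: its output lies outside $A$ with probability at least $0.7$ in the first case, and never in the second.
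\end{proof}

\begin{theorem}\label{thm:hard}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the following hold even for $C=0$.
\begin{enumerate}
\item[(a)] For monotone $G$, no algorithm weakly achieves a constant $\alpha\in(1-1/e,1]$.
\item[(b)] For quadratic $G$ and $P\subseteq[0,u]^n$, where $u\in(0,1]$ is a rational constant, no algorithm weakly achieves a constant $\alpha\in(1-u,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given subsets $S_1,\dots,S_n$ of a universe $\mathcal U$ and an integer $k\ge1$, it is NP-hard to decide whether some $k$ of the sets cover $\mathcal U$, or every $k$ of them cover at most an $\alpha_0$ fraction of it. This holds for every constant $\alpha_0\in(1-1/e,1)$ \citep{feige}. Let
\[
G_0(x)=\frac1{|\mathcal U|}\sum_{v\in\mathcal U}\Big(1-\prod_{i:\,v\in S_i}(1-x_i)\Big),\qquad P=\Big\{x\in[0,1]^n:\sum_ix_i\le k\Big\}.
\]
The function $G_0$ is non-negative, monotone, DR-submodular and $n$-regular, and $P$ contains $[0,1/n]^n$. By pipage rounding \citep{as}, $\max_PG_0$ is the largest fraction covered by $k$ sets. Apply Lemma~\ref{lem:red} with $\alpha_0<\alpha$.

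(b) A Label Cover instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\varpi_{vw}\colon\Sigma\to\Sigma$ for each edge $(v,w)$. A labeling of the vertices satisfies this edge if $\varpi_{vw}$ sends the label of $v$ to that of $w$. Let $\mathrm{val}$ be the largest fraction of edges that a labeling satisfies. For every constant $\zeta>0$, there is a constant alphabet size for which distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\zeta$ is NP-hard \citep{almss,raz}.

Introduce variables $x_{v,i}$ for the left vertices and $y_{w,i}$ for the right vertices, where $i\in\Sigma$, and let
\[
G_0(x,y)=\frac1{u|E|}\sum_{(v,w)\in E}\ \sum_{i\in\Sigma}x_{v,i}\,\big(1-y_{w,\varpi_{vw}(i)}\big).
\]
This quadratic is non-negative, DR-submodular and $O(n)$-regular on the unit cube. Let $P$ be the set of points for which all the vectors $(x_{v,i}/u)_{i\in\Sigma}$ and $(1-y_{w,i}/u)_{i\in\Sigma}$ are non-negative and have sum at most $1$. Then $P\subseteq[0,u]^n$, and $P$ contains a cube of side $u/|\Sigma|$.

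Substituting $1-y_{w,i}=(1-u)+u(1-y_{w,i}/u)$ shows that $G_0$ is affine and non-decreasing in each of these vectors separately. Its maximum over $P$ is therefore attained when all of them are standard basis vectors, that is, at a labeling. Hence $\max_PG_0=1-u+u\cdot\mathrm{val}$. Apply Lemma~\ref{lem:red} with $\alpha_0=1-u+u\zeta<\alpha$.
\end{proof}

\section{Conclusion}

For monotone $G$, the density $e^{G+C}$ can be integrated and sampled with the same coefficients $(1-1/e,1)$ with which its mode can be found, and $1-1/e$ cannot be improved. More generally, any approximation guarantee certified by a guide extends from maxima to integrals, whether or not the associated chain mixes. The degree of our polynomial running time is large, and we make no claim that the algorithms are practical with the stated parameters. Reducing this degree is left open, as is closing the factor of $2$ in the non-monotone case. We also do not know whether Theorem~\ref{thm:int} survives when $\nabla V$ is replaced by a vector field that is not a gradient, since our proof relies on reversibility.

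\end{document}
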